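\documentclass[letterpaper,9pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\mathbb P}

\begin{document}

\title{\large\textbf{The Memory Cost of Universal Stabilization near the Xie--Guo Constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} This letter determines, to leading order, how many bits a deterministic controller must retain to stabilize the scalar benchmark of Xie and Guo. The controller may read each state transition once. It then keeps only a finite memory state, from which it computes the input together with the current plant state. When the generalized Lipschitz radius is \(\eps\) below the critical value \(3/2+\sqrt2\), the least number of bits is \(\log_2(1/\eps)+O(\log\log(1/\eps))\). Each extra bit thus roughly halves the gap to the limit of feedback, and no finite memory closes it. The lower bound also holds for switching supervisors with unlimited memory, where it counts the candidate feedback laws. If the memory update cannot read the previous plant state, we prove the same lower bound and an upper bound of \(\frac32\log_2(1/\eps)+O(1)\) bits. Our controllers need no bound on the disturbance or the initial state.

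\medskip
Feedback copes with an unknown plant by learning about it. Whatever is learned must be stored, and a physical controller stores finitely many bits. How much of the capability of feedback survives a given memory budget? A sharp answer is possible only where that capability is itself known. Xie and Guo \cite{XieGuo} provide such a setting. Their plant is
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t)+u_t+w_{t+1},\qquad t=0,1,\ldots,
\end{equation}
with an unknown \(f:\mathbb R\to\mathbb R\) and an unknown disturbance bound \(W=\sup_t|w_t|<\infty\). The generalized Lipschitz norm \(\|f\|_{\rm GL}\) is the infimum of the slopes \(L\) for which
\begin{equation}\label{eq:GL}
|f(x)-f(x')|\le L|x-x'|+c_f,\qquad x,x'\in\mathbb R,
\end{equation}
holds with some finite \(c_f\). A controller \emph{stabilizes} a class if \(x_t\) and \(u_t\) stay bounded for every plant in the class, every initial state and every bounded disturbance. Xie and Guo prove that the ball \(\|f\|_{\rm GL}\le L\) can be stabilized exactly when \(L<L^\star=3/2+\sqrt2\). One controller covers the whole open ball of radius \(L^\star\), called the positive regime.

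That controller stores every record \((x_i,z_i)\), where \(z_i=x_{i+1}-u_i\) is the response. It cancels the response of the nearest record and aims at the midpoint of the observed range. Sokolov \cite{Sokolov} keeps one record per cell of a fixed grid. Yao \cite{Yao} shows that Sokolov's scheme can need \(\Omega((L^\star-L)^{-1/2})\) records, whereas six records and five auxiliary scalars cover the positive regime. Yao then asks which stabilizable classes inherently require growing memory.

Counting records cannot settle this question, because one exact real number holds unlimited information. We count bits instead. Related limits are known for other resources and other plants: the communication rate for a known linear plant \cite{KPRS}, finite-state switching control of known homogeneous systems \cite{TMD}, and the memory of linear controllers that co-stabilize linear plants \cite{ZOS}. Liu \cite{Liu} extends the Xie--Guo threshold to vector plants, with unrestricted memory. None of these works bounds the memory of an arbitrary stabilizer for \eqref{eq:plant}.

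An \emph{\(N\)-state controller} has the form
\begin{equation}\label{eq:controller}
q_t=g(q_{t-1},x_{t-1},x_t),\qquad u_t=h(q_t,x_t),\qquad q_t\in\{1,\ldots,N\},
\end{equation}
with arbitrary maps \(g,h\) and a fixed \(q_0\). This is the usual form of a recursive adaptive controller. The update sees the newest record once, and only what it retains is counted. The controller is \emph{strict} if \(g\) ignores \(x_{t-1}\). Then no real number at all is carried between samples.

\medskip
\noindent\textbf{Theorem 1.} \emph{There are absolute constants \(C,\eps_0>0\) such that the following hold for \(0<\eps\le\eps_0\).}

\emph{(a) Suppose that a deterministic causal feedback law can apply at most \(N\) different inputs at any given time and current state. If \(N<\eps^{-1}(\ln(1/\eps))^{-C}\), then for some \((L^\star-\eps)\)-Lipschitz plant the trajectory with \(x_0=0\) and \(w=0\) is unbounded.}

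\emph{(b) The ball \(\|f\|_{\rm GL}\le L^\star-\eps\) is stabilized by a controller with at most \(C/\eps\) states, and by a strict controller with at most \(C\eps^{-3/2}\) states. Both depend only on \(\eps\).}

\medskip
Part (a) covers \eqref{eq:controller}, even with time-varying maps. It also covers any supervisor, in the sense of \cite{Morse}, that switches among \(N\) static laws using the entire history. So the least number of bits in \eqref{eq:controller} is
\[
\log_2N=\log_2(1/\eps)+O(\log\log(1/\eps)).
\]
The constant in (b) is very large, and we make no attempt to reduce it.

\medskip
\noindent\textbf{Corollary 2.} \emph{No finite-state controller stabilizes the positive regime. The controller constructed below does so, in the form \eqref{eq:controller}, if \(q_t\) consists of one real register and a finite mode.}

\medskip
Thus the positive regime itself requires growing memory. The six records of \cite{Yao} cannot be held in any fixed number of bits.

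Throughout, \(\eps\) is small, \(L=L^\star-\eps\), and \(\lambda=1+1/\sqrt2\), so that \(L^\star=\lambda^2=2\lambda-\frac12\). The letter \(C\) and the symbol \(O(\cdot)\) denote absolute constants that may change between occurrences. We write \(I_t\) for the interval spanned by \(0,x_0,\ldots,x_t\). Its midpoint is \(c_t\), its width is \(B_t\), and \(\Delta B_t=B_t-B_{t-1}\).

\medskip
\textbf{Memory Lower Bound for Arbitrary Controllers.} We use the adversary of \cite{XieGuo}, which defines \(f\) while it expands \(I_t\). To stop it, a controller must apply almost exactly the midpoint input on most histories. We show that these inputs are too spread out for a short list.

Put \(k=\lceil2\ln(1/\eps)\rceil\). For a word \(\omega=(\omega_0,\omega_1,\ldots)\) of signs and \(0<\beta<1\), define
\begin{equation}\label{eq:V}
Z_\beta(\omega)=\frac14\sum_{i\ge0}\beta^i\omega_i\bigl(2-2\beta,\;-\beta-(2-\beta)\omega_{i+1}\bigr),\qquad
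V_\beta(\omega)=\bigl(\tfrac12,0\bigr)+Z_\beta(\omega).
\end{equation}
A \emph{random word} has \(\omega_0=1\) and independent fair signs elsewhere. The following lemma is proved after the main argument.

\medskip
\noindent\textbf{Lemma 3.} \emph{Given \(c_0,C_0>0\), there is \(C'\) such that the following holds for all small \(\eps\). Let \(|\beta_0-1/\lambda|\le C_0\sqrt\eps\) and}
\[
U(\zeta,y,\omega)=\exp(\zeta+(k+1)y)\,V_{\beta(y)}(\omega),\qquad \beta(y)=\beta_0\exp(-y).
\]
\emph{Let \(Y\) be a Borel function with \(|Y|\le2\sqrt\eps\) and}
\begin{equation}\label{eq:besov}
\int_{\mathbb R}|Y(\zeta+\ell)-Y(\zeta)|\,d\zeta\le C_0(\sqrt{\eps\ell}+\eps),\qquad 0<\ell\le1 .
\end{equation}
\emph{Let \(\zeta\) be uniform on \([-1,1]\) and let \(\omega\) be an independent random word. If \(U(\zeta,Y(\zeta),\omega)\) is within \(k^4\eps\) of a finite set \(\mathcal F\) with probability at least \(c_0\), then \(|\mathcal F|\ge\eps^{-2}k^{-C'}\).}

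\medskip
\emph{Step 1: plays.} Fix a feedback law as in Theorem 1(a), with \(x_0=0\) and \(w=0\). Choose \(f(0)\) so that \(x_1=1\). A \emph{play} is a finite continuation of this closed-loop history with two properties. Each state lies outside the interval spanned by the earlier ones, and the records lie on the graph of an \(L\)-Lipschitz function.

Let \(z_t^{\rm n}\) be the response at the endpoint of \(I_{t-1}\) nearest to \(x_t\). Put
\[
e_t=u_t+z_t^{\rm n}-c_t,\qquad \mu_t=B_t/B_{t-1},
\]
with \(\mu_1=\infty\). Thus \(e_t\) is the deviation from the midpoint input. A step to the side \(\sigma=\pm1\) with ratio \(\mu_{t+1}>1\) gives
\begin{equation}\label{eq:increment}
z_t-z_t^{\rm n}=\sigma(\mu_{t+1}-\tfrac12)B_t-e_t .
\end{equation}
This step extends the play exactly when \eqref{eq:increment} has modulus at most \(L\Delta B_t\). In particular, the longest possible step has \(\mu_{t+1}=\Phi(\mu_t)+|e_t|/B_t\), where \(\Phi\) is the increasing function
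\[
\Phi(\mu)=\tfrac12+L(1-1/\mu)=\mu-(\mu-\lambda)^2/\mu-\eps(1-1/\mu).
\]

Call a play \emph{fast} if its last ratio is at least \(\lambda\). The play \((0,1)\) is fast. If every fast play has a fast proper extension, we obtain an infinite play with \(B_t\to\infty\). Its records extend to an \(L\)-Lipschitz plant with an unbounded trajectory. So we assume that some fast play has no fast proper extension, and we prove that \(N\ge\eps^{-1}k^{-C}\).

\emph{Step 2: a linear game.} Take the longest step from that play, and restart the clock so that this step ends at time \(0\). From now on all plays extend this one. They satisfy \(v_t:=\ln(\mu_t/\lambda)<0\). Also \(v_0\ge-\eps\), because \(\mu_0\ge\Phi(\lambda)\).

Suppose \(v_t\ge-4\sqrt\eps\). Then \(\Phi(\mu_t)=\mu_t-O(\eps)\). Since the longest step is not fast,
\[
a_t:=e_t/(\mu_tB_t)=O(\sqrt\eps).
\]
The ratios available on side \(\sigma\) are then exactly those with
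\[
1<\mu_{t+1}\le\Phi(\mu_t)+\sigma e_t/B_t=\mu_t(1+\sigma a_t-O(\eps)).
\]
Hence there is an absolute \(C_1\ge2\) such that, with \(\gamma=C_1\eps\), every \(v_{t+1}\in[-4\sqrt\eps,\,v_t+\sigma a_t-\gamma]\) is available. For \(t\le T:=\lfloor\sqrt\eps/\gamma\rfloor\), define a velocity and a position by
\[
y_t=v_t-v_0+\gamma t,\qquad \zeta_t=y_1+\cdots+y_t .
\]
Then \(B_t=B_t^{\rm ref}\exp\zeta_t\), where \(B_t^{\rm ref}\) is the same for all plays. We consider only plays whose velocities are all at least \(-2\sqrt\eps\). They satisfy \(v_t\ge-4\sqrt\eps\), \(y_t<2\sqrt\eps\) and \(|\zeta_t|\le1\). For \(t<T\) and either side \(\sigma\),
\begin{equation}\label{eq:rule}
\text{every }y_{t+1}\in[-2\sqrt\eps,\;y_t+\sigma a_t]\text{ is available.}
\end{equation}
One side has \(\sigma a_t\ge0\), so the velocity can always be kept or lowered. The last step of a play can also be shortened to any velocity that is at least \(-2\sqrt\eps\).

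\emph{Step 3: a time at which little is gained.} For \(t<T\), let \(\mathcal R_t\) be the closure of the set of pairs \((\zeta_t,y_{t+1})\) attained by plays with \(y_{t+1}\ge-\sqrt\eps\). It lies in \([-1,1]\times[-\sqrt\eps,2\sqrt\eps]\). It is closed under lowering \(y\) as far as \(-\sqrt\eps\). Moreover, for \(j\ge1\) and \(t+j<T\),
\begin{equation}\label{eq:cone}
(\zeta,y)\in\mathcal R_t,\quad 0\le\ell\le j\eta,\quad y-\eta\ge-\sqrt\eps
\quad\Longrightarrow\quad
(\zeta+\ell+j(y-\eta),\,y-\eta)\in\mathcal R_{t+j}.
\end{equation}
To see this, use the velocity \(y-\eta+\ell/j\) at times \(t+1,\ldots,t+j\), and then the velocity \(y-\eta\). The property passes to closures. Since \((0,0)\in\mathcal R_0\), it gives the area bounds \(t\eps/2\le|\mathcal R_t|\le6\sqrt\eps\).

Fix an integer \(t\in[T/4,T)\) that maximizes \(|\mathcal R_t|-31\gamma t\). The upper area bound forces \(t\le T/2\). Put
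\[
\mathcal R^j=\{(\zeta,y):(\zeta+jy,y)\in\mathcal R_{t+j}\}.
\]
This set contains \(\mathcal R_t\) by \eqref{eq:cone}. Shears preserve area, so our choice of \(t\) gives
\begin{equation}\label{eq:area}
|\mathcal R^j\setminus\mathcal R_t|\le C\eps j,\qquad 1\le j<T/2 .
\end{equation}
Let \(J\) be the projection of \(\mathcal R_t\) on the \(\zeta\)-axis. The lower area bound gives \(|J|\ge1/C\). Let \(Y(\zeta)\) be the highest velocity in \(\mathcal R_t\) above \(\zeta\in J\), and let \(Y=-\sqrt\eps\) outside \(J\).

By \eqref{eq:cone}, \(\mathcal R^j\) contains \((\zeta+\ell,y)\) whenever \(\ell>0\) and \(-\sqrt\eps\le y\le Y(\zeta)-\ell/j\). Hence \eqref{eq:area} gives
\[
\int[Y(\zeta)-Y(\zeta+\ell)]^+d\zeta\le C\eps j+2\ell/j .
\]
The positive and negative parts of \(Y(\zeta)-Y(\zeta+\ell)\) have equal integrals. Taking \(j=\lceil T\sqrt\ell/4\rceil\) proves \eqref{eq:besov} with an absolute constant.

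\emph{Step 4: profitable plays are rare.} Put \(\Gamma=k^2\eps\). Consider a play that ends at time \(t+1\), with \((\zeta_t,y_{t+1})=(\zeta,y)\) and \(y\ge-\sqrt\eps\). Call it \emph{profitable} if it has an extension by \(j\le k+1\) steps whose new velocities lie in the band \([y-8\Gamma,y+\Gamma]\), the last being \(y+\Gamma\).

Such an extension gives \((\zeta+jy+\xi,\,y+\Gamma)\in\mathcal R_{t+j}\) for some \(\xi\in[-8k\Gamma,k\Gamma]\). Let \(\eta\in[\Gamma/2,\Gamma]\). Apply \eqref{eq:cone} for \(22k-j\) further steps, with \(\ell=k\Gamma-\xi+j(\Gamma-\eta)\in[0,10k\Gamma]\). We find that
\begin{equation}\label{eq:segment}
\{\zeta+k\Gamma\}\times[y,y+\Gamma/2]\subset\mathcal R^{22k}.
\end{equation}
Let \(J_1\) be the Borel set of \(\zeta\in J\) for which \eqref{eq:segment} holds with \(y=Y(\zeta)\). By \eqref{eq:area} and \eqref{eq:besov},
\[
|J_1|\,\frac\Gamma2\le|\mathcal R^{22k}\setminus\mathcal R_t|+\int|Y(\zeta+k\Gamma)-Y(\zeta)|\,d\zeta=O(k^{3/2}\eps).
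\]
Thus \(|J_1|=O(k^{-1/2})\), and \(|J\setminus J_1|\ge1/C\). Since \(\mathcal R^{22k}\) is closed, for each \(\zeta\in J\setminus J_1\) the point \((\zeta,Y(\zeta))\) is a limit of points of unprofitable plays.

\emph{Step 5: unprofitable plays reveal the inputs.} Fix an unprofitable play with point \((\zeta,y)\), and put \(t^*=t+1+k\). Consider any extension that stays in the band and ends at a time \(s\le t^*\). By \eqref{eq:rule}, it satisfies \(y_s+|a_s|<y+\Gamma\). In particular, \(|a_s|<9\Gamma\).

Extend the play by choosing independent fair sides \(\sigma_{s+1}\) and setting \(y_{s+1}=y_s+\sigma_{s+1}a_s\). Stop at time \(t^*\), or as soon as \(y_s<y-7\Gamma\). Then \(y+\Gamma-y_s\) is a nonnegative martingale that starts at \(\Gamma\). It exceeds \(8\Gamma\) with probability at most \(1/8\). So at least \(3/4\) of the side sequences that end with \(+1\) keep \(y_s\ge y-7\Gamma\) through time \(t^*\).

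For each such sequence, shorten the last step until \(x_{t^*}/B^{\rm ref}_{t^*}\) is a multiple of \(\Gamma/10\). This lowers the last velocity by at most \(\Gamma\), so the play stays in the band. The point
\begin{equation}\label{eq:point}
(x_{t^*},\,u_{t^*}+f(0))/B^{\rm ref}_{t^*}
\end{equation}
now has at most \(31/\Gamma\) possible first coordinates. By the hypothesis on the feedback law, it lies in a set \(\mathcal F\) with \(|\mathcal F|\le31N/\Gamma\). This set does not depend on the play.

We locate the point \eqref{eq:point}. Put \(\beta=1/\mu_{t+1}\). Then \(\beta=\beta_0\exp(-y)\), where \(\beta_0=1/\lambda+O(\sqrt\eps)\) depends only on \(t\). Put \(\omega_i=\sigma_{t^*-i}\) for \(i<k\), and continue this word arbitrarily. The last \(k\) ratios equal \(\beta^{-1}(1+O(\Gamma))\), and \(\beta^k\le\eps\). So \(B_{t+1}=O(\eps B_{t^*})\). Each step moves the midpoint by \(\sigma_s\Delta B_s/2\). Each visit to the right side changes the response at the right endpoint by \eqref{eq:increment}, in which \(e_s=O(\Gamma B_s)\). The history up to time \(t+1\) contributes \(O(B_{t+1})\) to both sums, by the Lipschitz condition. Therefore
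\begin{align*}
\frac{c_{t^*}}{B_{t^*}}&=\frac{1-\beta}2\sum_{i\ge0}\beta^i\omega_i+O(\Gamma),\\
\frac{z^{\rm n}_{t^*}-f(0)}{B_{t^*}}&=\Bigl(1-\frac\beta2\Bigr)\sum_{i\ge0}\beta^i\omega_i\frac{1+\omega_{i+1}}2+O(\Gamma).
\end{align*}
Recall that \(x_{t^*}=c_{t^*}+B_{t^*}/2\) and \(u_{t^*}=c_{t^*}-z^{\rm n}_{t^*}+e_{t^*}\). Also \(\zeta_{t^*}=\zeta+(k+1)y+O(k\Gamma)\). Comparison with \eqref{eq:V} shows that \eqref{eq:point} equals \(U(\zeta,y,\omega)+O(k^3\eps)\).

By Step 4 and continuity, for every \(\zeta\in J\setminus J_1\) the point \(U(\zeta,Y(\zeta),\omega)\) is within \(k^4\eps\) of \(\mathcal F\) with probability at least \(3/4\). Lemma 3 gives \(31N/\Gamma\ge\eps^{-2}k^{-C'}\). This proves Theorem 1(a).

\medskip
\textbf{Spreading of the Midpoint Inputs.} We now prove Lemma 3. The vectors \(V_\beta(\omega)\) form a fractal of dimension greater than one. We show that its dilates fill a substantial area. The argument passes from scale to scale, in the spirit of the local entropy averages of Hochman and Shmerkin \cite{HS}.

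\medskip
\noindent\textbf{Lemma 4.} \emph{Let \(X\) be a random vector, \(G\) an event, \(\mathcal G_0,\ldots,\mathcal G_n\) successively finer finite partitions, and \(\ell_1\ge\cdots\ge\ell_n>0\). For \(1\le j\le n\), let \(X_j\) be constant on the atoms of \(\mathcal G_j\), with \(|X-X_j|\le\ell_j\) on \(G\). Suppose that two independent samples from any atom of \(\mathcal G_{j-1}\) that meets \(G\) satisfy \(|X_j-X_j'|\le4\ell_j\) with probability at most \(\varpi_j\). If \(F\) is covered by \(\mathcal N\) balls of radius \(\ell_n\), then for every \(A>0\),}
\[
\Pb(G\cap\{X\in F\})\le A^{-1}+\mathcal NA^n\varpi_1\cdots\varpi_n .
\]

\emph{Proof.} Let \(\phi_j\) be the mass that the conditional law of \(X_j\), given \(\mathcal G_{j-1}\), assigns to the ball of radius \(4\ell_j\) around the realized \(X_j\). Then \(\mathbb E[1_G\phi_j]\le\varpi_j\). By Markov's inequality and the inequality of arithmetic and geometric means,
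\[
\phi_1\cdots\phi_n\le\Theta:=A^n\varpi_1\cdots\varpi_n
\]
on \(G\), outside an event of probability at most \(1/A\). Fix a center \(v\), and let \(D_j=\{|X_j-v|\le2\ell_j\}\). On \(G\cap\{|X-v|\le\ell_n\}\), every \(D_j\) occurs and \(\Pb(D_j\mid\mathcal G_{j-1})\le\phi_j\). The product \(\prod_j1_{D_j}/\Pb(D_j\mid\mathcal G_{j-1})\) has expectation at most one. So the part of this event on which \(\prod_j\phi_j\le\Theta\) has probability at most \(\Theta\). Sum over the centers. \hfill\(\square\)

\medskip
\emph{The fractal.} Put \(\beta_\star=1/\lambda=2-\sqrt2\). Let \(\nu\) be the law of \(Z_{\beta_\star}\) when all signs, including \(\omega_0\), are fair. The vector \(Z_{\beta_\star}\) is an invertible linear image of \((\sum\beta_\star^i\omega_i,\sum\beta_\star^i\omega_i\omega_{i+1})\).

Suppose two words first differ at an index \(n\ge1\). If they agree at \(n+1\), the first series has a zero term directly after its first nonzero difference. If they differ at \(n+1\), the same is true of the second series. Since \(\beta_\star^2/(1-\beta_\star)<1\), their images are at least \(\beta_\star^n/C\) apart. Hence every disc of radius \(r\) has \(\nu\)-measure at most \(Cr^\alpha\), where
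\[
\alpha=\ln2/\ln\lambda=1.29\ldots
\]

For a slope \(\vartheta\), put \(\pi_\vartheta(v)=v_2-\vartheta v_1\) and
\[
M_\tau(\vartheta)=\sup_{r>0}r^{-\tau}(\nu\times\nu)\{(Z,Z'):|\pi_\vartheta(Z-Z')|\le r\}.
\]
We use one external result, the projection theorem of Falconer \cite{Falconer} in the form of Peres and Schlag \cite[Prop.~6.1]{PS}; see also \cite[Thm.~5.1]{FO}. Let a compactly supported planar measure satisfy the above disc bound, and let \(u>\alpha-1\). Then the directions in which its projection has Sobolev dimension less than \(u\) form a set of Hausdorff dimension at most \(1+u-\alpha\).

If a measure \(m\) on the line has Sobolev dimension greater than \(\tau\in(0,1]\), then \(\int|\widehat m(\xi)|^2|\xi|^{\tau-1}d\xi<\infty\). Two independent samples from \(m\) are then within \(r\) of each other with probability at most \(Cr\int_{|\xi|\le1/r}|\widehat m|^2\), which is at most a constant times \(r^\tau\). Consequently,
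\begin{equation}\label{eq:exceptional}
\dim_{\rm H}\{\vartheta:M_\tau(\vartheta)=\infty\}\le1+\tau-\alpha,\qquad \alpha-1<\tau\le1 .
\end{equation}

\emph{Collisions of slopes.} For \(\omega_0=1\), the first coordinate of \(V_\beta(\omega)\) lies in \([1-\beta,1]\). Let \(\theta_\beta(\omega)\) be the slope of this vector, and let \(\theta=\theta_{\beta_\star}\). An \emph{\(\ell\)-cylinder} prescribes \(\omega_0,\ldots,\omega_d\), where \(d\) is the least integer with \(\beta_\star^d\le\ell\).

Let \(|\beta-\beta_\star|\le\eta\), with \(\eta\) and \(\eta d\) small. Suppose an \(\ell\)-cylinder contains a word \(\bar\omega\) with \(M_\tau(\theta(\bar\omega))\le M\). We claim that two independent words from this cylinder satisfy
\begin{equation}\label{eq:collision}
\Pb(|\theta_\beta(\omega)-\theta_\beta(\omega')|\le\ell')\le CM(\ell'/\ell)^\tau,\qquad \ell'\ge\ell(\ell+\eta).
\end{equation}
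Indeed, \(V_\beta(\omega)-V_\beta(\omega')=\beta^d(Z-Z'+O(\eta))\), where \(Z,Z'\) are independent with laws at most \(2\nu\). Here \(\beta^d\) is comparable to \(\ell\). On the event in \eqref{eq:collision}, the map \(\pi_{\theta_\beta(\omega')}\) sends this difference to a number of modulus at most \(\ell'\). Also \(\theta_\beta(\omega')=\theta(\bar\omega)+O(\ell+\eta)\). So \(|\pi_{\theta(\bar\omega)}(Z-Z')|\le C\ell'/\ell\), which proves the claim.

\emph{Almost every slope is good.} We show that a random word satisfies
\begin{equation}\label{eq:good}
M_1(\theta(\omega))<\infty\quad\text{almost surely.}
\end{equation}
Let \(\tau_0\) be the infimum of \(\dim_{\rm H}E\) over Borel sets with \(\Pb(\theta\in E)>0\). The relevant vectors with slope in an interval of length \(r\) are covered by \(O(1/r)\) discs of radius \(r\). Hence \(\tau_0\ge\alpha-1\).

Take \(\tau\in(\alpha-1,1]\) with \(1+\tau-\alpha<\tau_0\). By \eqref{eq:exceptional}, \(M_\tau(\theta)<\infty\) almost surely. Fix \(M\), and let \(G=\{M_\tau(\theta)\le M\}\). For small \(r\), put \(\ell_j=r^{2^{j-n}}\), with \(n\) chosen so that \(1/4<\ell_0\le1/2\). Then \(\ell_j=\ell_{j-1}^2\) and \(n\le\log_2\log_2(1/r)\).

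Apply Lemma 4 to \(X=\theta\), with radii \(C\ell_j\). Let \(\mathcal G_j\) consist of the \(\ell_j\)-cylinders, and let \(X_j\) be the value of \(\theta\) at a fixed word of each cylinder. By \eqref{eq:collision} we may take \(\varpi_j=CM(\ell_j/\ell_{j-1})^\tau\). Choose \(A=\ln^2(1/r)\) and \(\tau'<\tau\). Any union \(F\) of at most \(r^{-\tau'}\) intervals of length \(r\) satisfies
\[
\Pb(G\cap\{\theta\in F\})\le\ln^{-2}(1/r)+r^{\tau-\tau'-o(1)}.
\]
This bound is summable over \(r=2^{-i}\). For every \(i_0\), a set of dimension less than \(\tau'\) is covered by a sequence of such unions, one for each \(i\ge i_0\). So on \(G\), the slope avoids such a set almost surely. Letting \(M\to\infty\) and \(\tau'\to\tau\) gives \(\tau_0\ge\tau\).

If \(\tau_0<1\), we could have chosen \(\tau>\tau_0\), because \(\alpha>1\). Hence \(\tau_0=1\). The choice \(\tau=1\) is therefore allowed, and \eqref{eq:good} follows.

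\emph{Proof of Lemma 3.} Here constants may depend on \(c_0\) and \(C_0\). Put \(\delta=k^4\eps\) and \(\ell_0=1/2\). Let \(\ell_j\) be the least power of two that is at least
\[
\max\{\ell_{j-1}^2,\ \sqrt{\delta\ell_{j-1}}\}.
\]
Stop at the first \(n\) with \(\ell_n\le8\delta\). The scales decrease and stay at least \(\delta\). They are squared at first, and afterwards \(\ell_j/(4\delta)\le(\ell_{j-1}/(4\delta))^{1/2}\). So \(n=O(\ln k)\).

Let the atoms of \(\mathcal G_j\) be products of a dyadic interval of length \(\ell_j\) and an \(\ell_j\)-cylinder. Let \(Y_j\) be the average of \(Y\) over that interval. By \eqref{eq:besov}, \(\mathbb E|Y(\zeta)-Y_j|\le C\sqrt{\eps\ell_j}\). Let \(G\) be the event that
\[
M_1(\theta(\omega))\le M\qquad\text{and}\qquad |Y(\zeta)-Y_{j-1}|\le\ell_j/k\quad(1\le j\le n).
\]
The second condition fails with probability \(O(n/k)\). By \eqref{eq:good}, we can fix \(M\), independently of \(\eps\), so that \(\Pb(G)\ge1-c_0/3\).

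Let \(X=U(\zeta,Y(\zeta),\omega)\). On each atom of \(\mathcal G_j\), let \(X_j\) be the value of \(U(\cdot,Y_{j-1},\cdot)\) at a fixed point of the atom. For fixed \(y\), the map \(U\) varies by \(O(\ell_j)\) on such an atom. It is \(O(k)\)-Lipschitz in \(y\). Hence \(|X-X_j|\le C\ell_j\) on \(G\).

Take two independent samples from an atom of \(\mathcal G_{j-1}\) that meets \(G\). They share the same \(y=Y_{j-1}\). If \(|X_j-X_j'|=O(\ell_j)\), then the slopes \(\theta_{\beta(y)}\) of the two words agree within \(O(\ell_j)\). By \eqref{eq:collision} with \(\eta=C\sqrt\eps\), this has probability \(O(\ell_j/\ell_{j-1})\). Given both words and \(\zeta\), the first coordinates confine \(\zeta'\) to an interval of length \(O(\ell_j)\). So we may take \(\varpi_j=C(\ell_j/\ell_{j-1})^2\). Lemma 4, with radii \(C\ell_j\) and \(A=3/c_0\), gives
\[
c_0/3\le|\mathcal F|\,C^n\ell_n^2\le|\mathcal F|\,k^{C}\eps^2 .
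\]
This proves Lemma 3. \hfill\(\square\)

\medskip
Can a controller come this close to \(L^\star\) with so few states? The midpoint input involves an endpoint and two responses, and each seems to need precision \(\eps\). It turns out that one number can replace all three while the range grows quickly. At other times a coarse picture of the plant is enough.

\medskip
\textbf{Gain Schedule.} Assume \(\eps\le10^{-2}\), so that \(2.9<L<2.92\). Put \(r^\star=\sqrt2-1\) and \(\psi(r)=(r-r^\star)^2+\eps/7\). A direct computation gives
\begin{equation}\label{eq:slack}
(1-r)(Lr+\tfrac12)=1-L^\star(r-r^\star)^2-\eps r(1-r).
\end{equation}
For \(0.18\le r\le0.8\), this is at most \(1-\psi(r)\), and \(\psi(r)<0.16\).

Let \(\varrho\) solve \(\varrho'=-10^{-4}\psi(\varrho)\) with \(\varrho(0)=0.8\). It reaches \(0.18\) at some \(\Xi\le10^4\pi\sqrt{7/\eps}\), and we keep it constant afterwards. Put \(P=\lceil\Xi\rceil+3200\). We divide \(\mathbb R\setminus\{0\}\) into \emph{shells}
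\[
R<|x|\le R',\qquad R=2^{nP},\quad R'=2^PR,\quad n\in\mathbb Z .
\]
For \(x_t\) in such a shell, define
\[
r_t=\varrho(\log_2(|x_t|/R)),\qquad \kappa_t=1/(2r_t),\qquad \psi_t=\psi(r_t).
\]
The size of the state thus serves as a clock that costs no memory. Note that \(\kappa_t<2.78<L\).

Suppose \(x_t\) and \(x_{t+1}\) lie in one shell and their moduli are within a factor \(32\). Since \(|\psi'|\le1\), we have \(|r_{t+1}-r_t|\le6\cdot10^{-4}\psi_t\). Therefore
\begin{equation}\label{eq:drift}
|r_{t+1}-r_t|,\quad|\psi_{t+1}-\psi_t|,\quad|\kappa_{t+1}-\kappa_t|\ \le\ \psi_t/100 .
\end{equation}

\medskip
\textbf{Register Scheme.} The controller \emph{resets} whenever \(R<|x_t|\le16R\) for the inner radius \(R\) of some shell. We count time, and define \(I_t\), from the latest reset. We treat \((0,0)\) as an additional record.

Let \(S_t\) be the least power of two that is at least \(\max_{i\le t}|x_i|\). Put \(\delta_t=2^{-20}S_t\). The \emph{table} is the set of records available at time \(t\), with both coordinates rounded down to multiples of \(\delta_t\). The grids are nested, so the table can be updated without accumulating error. This combines Sokolov's grid \cite{Sokolov} with a zooming quantizer \cite{BL}. Let \(\widehat I_t\) be the interval spanned by the locations in the table. There are two modes.

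\emph{Chase mode.} A reset starts this mode with \(p_0=0\). It continues at time \(t\ge1\) if \(\operatorname{dist}(x_t,\widehat I_t)\ge0.3|\widehat I_t|\). In this mode,
\begin{equation}\label{eq:register}
p_t=\begin{cases}p_{t-1},&x_tx_{t-1}>0,\\ x_t-p_{t-1},&\text{otherwise,}\end{cases}
\qquad\qquad u_t=p_t-\kappa_tx_t .
\end{equation}
Before it is used or stored, \(p_t\) is rounded down to a multiple of \(2^{-b}S_t\), where \(b=\lceil\log_2(1400/\eps)\rceil\).

\emph{Trap mode.} This mode starts when the test first fails and lasts until the next reset. It applies the Xie--Guo law to the table:
\[
u_t=-\widehat z+\widehat c .
\]
Here \(\widehat z\) is the response of a table entry whose location is nearest to \(x_t\), and \(\widehat c\) is the midpoint of the interval spanned by \(\widehat I_t\) and \(x_t\). If the test fails at \(t=1\), the term \(\widehat c\) is omitted from that one input.

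Every input is clipped to \([-10R',10R']\), where \(R'\) is the outer radius of the current shell. We allow only table entries in \([-4S_t,4S_t]^2\), scales \(R<S_t\le R'\), and, in chase mode, \(|p_t|\le6S_t\) and \(S_t<10|x_t|\). If a rule is undefined or leaves these ranges, the controller applies zero until the next reset.

\medskip
\textbf{Universal Stabilization with Finitely Many Bits.} Suppose \(f\) satisfies \eqref{eq:GL} with slope \(L\). Put \(D=c_f+|f(0)|+2W\). Any two records, including \((0,0)\), satisfy
\begin{equation}\label{eq:records}
|z-z'|\le L|x-x'|+D .
\end{equation}

\noindent\textbf{Lemma 5.} \emph{If a shell has \(R\ge\max\{|x_0|,10^5D/\eps\}\), then \(|x_t|\le R'\) for all \(t\).}

\medskip
\emph{Proof.} Suppose the state leaves \([-R',R']\). Restart the clock at the last time before the first exit at which \(|x|\le16R\). A state with \(|x|\le R\) is followed by one with \(|x|\le13R\), because of clipping. So time \(0\) is a reset, and \(16R<|x_t|\le R'\) from time \(1\) until the exit. We consider only this period. The bounds below show that neither clipping nor the range restrictions take effect in it.

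We have \(\delta_t<2^{-19}B_t\) and \(D\le\min\{10^{-7},\psi_t/4\}B_t\). The test quantity \(\operatorname{dist}(x_t,\widehat I_t)-0.3|\widehat I_t|\) is within \(2\delta_t\) of \(1.3\Delta B_t-0.3B_t\). Hence
\begin{equation}\label{eq:test}
\text{passing implies }\Delta B_t\ge B_t/5,\qquad\text{failing implies }\Delta B_t\le B_t/4 .
\end{equation}
In chase mode, therefore, \(x_t\) is an endpoint of \(I_t\) and \(B_t/5\le|x_t|\le B_t\).

\emph{The chase.} For a chase time \(t\ge1\), let \((x^{\rm n},z^{\rm n})\) be the record at the endpoint of \(I_{t-1}\) on the side of \(x_t\). Let \((x^{\rm f},z^{\rm f})\) be the record at the other endpoint. We prove by induction that
\begin{gather}
\Delta B_t\le r_tB_t,\label{eq:inv1}\\
|p_t-(z^{\rm f}-\kappa_tx^{\rm f})|\le\psi_tB_t/4,\qquad
|x_t-p_t-(z^{\rm n}-\kappa_tx^{\rm n})|\le\psi_tB_t/4 .\label{eq:inv2}
\end{gather}
These bounds give \(|p_t|\le6S_t\) and \(|u_t|\le9S_t\).

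At time \(0\), the first inequality of \eqref{eq:inv2} holds with the far record \((0,0)\). Also \(\kappa_0\le0.64\), so \(|x_1|\le3.6B_0\). This gives \(\Delta B_1\le0.79B_1\le r_1B_1\).

Let \(t\ge1\) be a chase time at which \eqref{eq:inv1} and \eqref{eq:inv2} hold. The input in \eqref{eq:register} gives
\begin{equation}\label{eq:exact}
x_{t+1}-p_t=z_t-\kappa_tx_t ,
\end{equation}
an identity that also holds at \(t=0\). By \eqref{eq:inv2}, the difference \(x_{t+1}-x_t\) is within \(\psi_tB_t/4\) of \((z_t-z^{\rm n})-\kappa_t(x_t-x^{\rm n})\). Suppose \(x_t>0\); the other case is symmetric. Then \(x_t-x^{\rm n}=\Delta B_t\), so \eqref{eq:records} and \eqref{eq:inv1} give
\[
-\bigl((L+\kappa_t)r_t+\tfrac12\psi_t\bigr)B_t\le x_{t+1}-x_t\le\bigl((L-\kappa_t)r_t+\tfrac12\psi_t\bigr)B_t .
\]
Since \(I_t=[x_t-B_t,x_t]\) and \(\kappa_tr_t=1/2\), both sides lead to the same bound,
\[
B_{t+1}\le(Lr_t+\tfrac12+\tfrac12\psi_t)B_t .
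\]
By \eqref{eq:slack}, \((1-r_t)B_{t+1}\le(1-\psi_t/2)B_t\). Therefore
\begin{equation}\label{eq:growth}
\Delta B_{t+1}\le(r_t-\psi_t/10)B_{t+1}\le0.8B_{t+1}.
\end{equation}

Now let \(t\ge0\), and suppose the chase continues at \(t+1\). Then \(1/4\le|x_{t+1}/x_t|\le25\), so \eqref{eq:drift} applies. For \(t\ge1\), it turns \eqref{eq:growth} into \eqref{eq:inv1} at time \(t+1\).

The endpoints of \(I_t\) are \(x_t\) and \(x^{\rm f}\). By \eqref{eq:exact} and \eqref{eq:inv2}, the numbers \(x_{t+1}-p_t\) and \(p_t\) represent \(z-\kappa_tx\) at these two endpoints, with error at most \(\psi_tB_t/4\). The update \eqref{eq:register} places the number belonging to the new far endpoint in \(p_{t+1}\). The other number is then \(x_{t+1}-p_{t+1}\). We add the rounding error and the change of gain, and use \(B_t\le0.8B_{t+1}\). The new errors are at most
\[
\tfrac14\psi_tB_t+2^{-b}S_{t+1}+|\kappa_{t+1}-\kappa_t|B_t\le0.22\,\psi_tB_{t+1}\le\tfrac14\psi_{t+1}B_{t+1}.
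\]
This completes the induction.

At a chase time \(t\ge1\), \eqref{eq:test} and \eqref{eq:inv1} force \(r_t\ge1/5\). Hence \(|x_t|\le2^\Xi R\). After every chase time, including \(t=0\), we thus have \(B_{t+1}\le25\cdot2^\Xi R<R'\). So the trap starts before the exit, at a time \(t_1\) with \(B_{t_1}\le25\cdot2^\Xi R\).

\emph{The trap.} This part follows the range-growth argument of \cite{XieGuo,Yao}. Let \(d_t\) be the distance from \(x_t\) to \(\{0,x_0,\ldots,x_{t-1}\}\). By \eqref{eq:records}, \(|z_t-\widehat z|\le Ld_t+7\delta_t+D\). Also \(|\widehat c-c_t|\le\delta_t\).

Suppose \(t_1=1\). Since \(|x_1|>|x_0|\), we have \(d_1=\Delta B_1\le B_0/3\). The special input then gives \(|x_2|\le Ld_1+10^{-4}B_1<|x_0|\le16R\). This contradicts the choice of time \(0\). So \(t_1\ge2\), which implies \(B_0\le0.8B_1\), and
\begin{equation}\label{eq:trap}
|x_{t+1}-c_t|\le Ld_t+10^{-4}B_t,\qquad t\ge t_1 .
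\end{equation}

A gap between neighboring points of \(\{0,x_0,\ldots,x_t\}\) is at most \(\max\{B_0,\Delta B_1,\ldots,\Delta B_t\}\). For \(t=t_1\), this maximum is at most \(0.8B_{t_1}\). Put
\[
H_t=\max\{0.4B_{t_1},\Delta B_{t_1+1},\ldots,\Delta B_t\},\qquad \rho_t=H_t/B_t .
\]
A state inside the previous range is within half a gap of an earlier point. A state outside it has \(d_t=\Delta B_t\), and \(\Delta B_{t_1}\le B_{t_1}/4\). Hence \(d_t\le H_t\) for all \(t\ge t_1\). By \eqref{eq:trap},
\begin{equation}\label{eq:trapgrowth}
B_{t+1}\le\max\{1,\;L\rho_t+\tfrac12+10^{-4}\}B_t .
\end{equation}
For \(0\le\rho\le0.4\), \eqref{eq:slack} gives \((1-\rho)(L\rho+\frac12+10^{-4})\le1-4\cdot10^{-4}\). So if \(\rho_t\le0.4\) and the range grows, then \(\Delta B_{t+1}/B_{t+1}\le\rho_t-2\cdot10^{-4}\).

It follows that \(\rho_t\) never increases from its initial value \(0.4\). It drops by at least \(2\cdot10^{-4}\) whenever \(H_t\) increases, so this happens at most \(2000\) times. By \eqref{eq:trapgrowth}, \(\Delta B_{t+1}\le3H_t\), and the range grows only when \(B_t<6H_t\). Therefore, up to and including the exit time,
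\[
B_t\le9\cdot3^{2000}B_{t_1}\le225\cdot3^{2000}\cdot2^\Xi R<R' .
\]
This contradicts the exit. \hfill\(\square\)

\medskip
\emph{Proof of Theorem 1(b).} Taking the smallest shell allowed by Lemma 5 gives
\[
\sup_t|x_t|\le2^{2P}\max\{|x_0|,10^5D/\eps\}.
\]
Clipping then bounds the inputs.

We count the states. The mode, and the table in units of \(\delta_t\), take a bounded number of values. In chase mode, \(p_t/S_t\) takes \(O(2^b)\) values. The scale \(S_t\) is one of at most four powers of two in \([|x_t|,10|x_t|)\), so two more bits determine it from \(x_t\). In trap mode the register is not needed, and we store \(\log_2(S_t/R)\), which takes \(P\) values. From \(q_{t-1}\) and \(x_{t-1}\), the update recovers \(S_{t-1}\), \(p_{t-1}\) and \(u_{t-1}\). With \(x_t\) it forms the newest record. Hence \(N=O(2^b+P)=O(1/\eps)\).

For a strict controller, store \(\log_2(S_t/R)\) in both modes. Also store the sign of \(x_t\), and the values of \(x_t\) and \(u_t\) rounded down to multiples of \(\delta_t\). Form the next record from these rounded values. Each table entry is still within \(\delta_t\) of its true record in both coordinates, which is all that Lemma 5 uses. Hence \(N=O(2^bP)=O(\eps^{-3/2})\).

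Finally, a plant with \(\|f\|_{\rm GL}\le L^\star-\eps\) satisfies \eqref{eq:GL} with slope \(L^\star-\eps/2\). We apply the construction with \(\eps/2\). \hfill\(\square\)

\medskip
\emph{Proof of Corollary 2.} The first claim follows from Theorem 1(a) by letting \(\eps\to0\). For the second, apply zero input when \(|x|\le R_1:=1\). Design the \(n\)th shell \(R_n<|x|\le R_{n+1}\) with \(\eps_n=10^{-2}/n\) and the corresponding exponent \(P\). The real register holds \(p_t\) in chase mode and \(S_t\) in trap mode. All other data take boundedly many values. Since \(R_n\ge2^{n-1}\), Lemma 5 applies for large \(n\) to any given plant in the positive regime, initial state and bounded disturbance. (A sequence of design slopes is also used in \cite{Liu}, with unrestricted memory.) \hfill\(\square\)

\medskip
\textbf{Conclusion.} The Xie--Guo constant measures what feedback can do with unlimited memory. We have shown how fast finite memory approaches it. For controllers of the form \eqref{eq:controller} with \(m\) bits, and \(m\) large, the gap between \(L^\star\) and the supremum of the stabilizable radii lies between \(2^{-m}m^{-C}\) and \(C2^{-m}\). A bounded number of coarse records is enough, and the growing cost lies in the precision of a single register.

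Three questions remain open. Can the logarithmic factor in the lower bound be removed? For strict controllers, which exponent between \(1\) and \(3/2\) is correct? And what does the critical constant of \cite{Liu} cost for vector plants?

\end{document}
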